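# An Approximation Dichotomy for the Inverse Ordered 1-Median Problem on Weighted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse ordered 1-median problem, the edge lengths of a tree are changed, within given bounds and at least linear cost, until a given vertex is an ordered 1-median. The problem is NP-hard already for the $k$-centrum objective on weighted stars. For nondecreasing multipliers with $s$ distinct values, we give an algorithm for all weighted trees that makes the vertex exactly optimal at no more than $1+\varepsilon$ times the minimum cost. On $n$ vertices it takes $(n/\varepsilon)^{O(s)}$ time, up to a polynomial factor, so it is a fully polynomial-time approximation scheme (FPTAS) for fixed $s$. We also prove a converse, assuming FPT $\ne$ W[1]. Among recursively enumerable families of multipliers closed under replication, only the nondecreasing families with bounded $s$ admit any polynomial-time approximation, even on weighted stars. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(s/\log s)$. Further lower bounds concern weighted and unweighted caterpillars.

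*Mathematics Subject Classification.* 90B80; 90C27; 68W25.

*Keywords.* Inverse location, ordered median, tree, approximation scheme, parameterized complexity.

## 1. Introduction

The ordered median function sorts the weighted distances from a facility to its customers and combines them with a vector of multipliers; see Nickel and Puerto [19]. The median, center, centdian and $k$-centrum objectives are special cases. In an inverse location problem the facility is fixed, and the data must be adjusted as cheaply as possible to make its position optimal. It is natural to ask for which objectives this can be done efficiently.

For the median objective, Burkard et al. [4] solved the inverse problem on trees with variable weights, and Bonab et al. [3] studied variable edge lengths. Bonab et al. [2] showed that the rectilinear problem with variable coordinates is NP-hard but has an FPTAS.

For the center objective, Cai et al. [5] proved NP-hardness on general networks. Alizadeh and Burkard [1] gave polynomial algorithms on unweighted trees.

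The work closest to ours concerns ordered medians with variable edge lengths. Gassner [12] proved NP-hardness for nondecreasing multipliers on unweighted trees and for the $k$-centrum on weighted trees. She also gave a dynamic program for the unweighted $k$-centrum. Nguyen [16] found polynomial cases on unweighted paths and stars, and showed that the $k$-centrum case remains NP-hard on weighted stars. He proposed caterpillars and general trees for further study. Other polynomial cases arise from changing the cost function [17] or relaxing the bounds [18]. Pham and Nguyen [20] proved NP-hardness on trees for one nonconvex objective, the anti-$k$-centrum. To our knowledge, no approximation scheme was known for any of these NP-hard cases.

This paper studies their approximability. Section 2 reduces the problem with nondecreasing multipliers to a condition on one branch of the tree. Section 3 gives an FPTAS on all weighted trees for nondecreasing multipliers with a fixed number of distinct values (Theorem 3.4). This includes the NP-hard $k$-centrum problems of [12, 16]. Only the cost is approximated: the bounds and the optimality of the given vertex hold exactly.

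Section 4 shows that, without either assumption on the multipliers, even feasibility is hard on weighted stars. Assuming FPT $\neq$ W[1], this classifies all recursively enumerable families of multipliers that are closed under replication (Theorem 4.4). Section 5 treats caterpillars, first for weighted instances with multipliers such as $(1,2,\dots,n)$, and then for unweighted instances with general costs.

## 2. Problem Definition and Optimality Criterion

Let $T=(V,E)$ be a tree with $n$ vertices, weights $w_v\ge0$ and lengths $\ell_e\ge0$. A *ranking* is a bijection $\pi:V\to\{1,\dots,n\}$. It is *feasible at* a point $\rho$ of $T$ if it sorts the weighted distances $w_vd(\rho,v)$ nondecreasingly. For multipliers $\lambda_1,\dots,\lambda_n\ge0$ and any such ranking, put
$$f(\rho)=\sum_{v\in V}\lambda_{\pi(v)}w_v\,d(\rho,v).$$
An *ordered 1-median* minimizes $f$ over all points of $T$, including interior points of edges. The case of nondecreasing $\lambda$ is called *convex*.

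An instance $I$ of the inverse problem also specifies a vertex $v^*$, bounds $\bar p_e\ge0$ and $0\le\bar q_e\le\ell_e$, and costs $c_e^+,c_e^-\ge0$. A *modification* $x$ replaces $\ell_e$ by $\ell_e+x_e$, where $-\bar q_e\le x_e\le\bar p_e$. Its cost is $\sum_e c_e(x_e)$, with
$$c_e(t)=c_e^+\max\{t,0\}+c_e^-\max\{-t,0\}.$$
A *solution* is a modification that makes $v^*$ an ordered 1-median, and we seek a cheapest one. All data are rational, and $|I|$ is their encoding length.

A proposed solution can be checked in polynomial time, since $f$ has $O(n^2)$ easily computed breakpoints on each edge. Hence a polynomial algorithm that finds some solution of every feasible instance also decides feasibility. Hardness of feasibility therefore excludes every approximation ratio.

For $B\subseteq V$, define the *gap*
$$g_B(\pi)=\sum_{v\in B}\lambda_{\pi(v)}w_v-\sum_{v\notin B}\lambda_{\pi(v)}w_v .$$
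Then
$$g_B(\pi)+g_{B'}(\pi)\le0\qquad\text{whenever }B\cap B'=\emptyset. \tag{1}$$
A *branch* at a vertex $u$ is a component $B$ of $T-u$. It is *balanced* if $g_B(\pi)\le0$ for some ranking $\pi$ feasible at $u$. We call $u$ *stable* if all its branches are balanced. In the convex case this is easy to test: the gap is minimized by breaking ties in decreasing order of the signed weights $\pm w_v$.

The next criterion is known [12, 14]. We include a proof because edges may be shortened to length zero.

**Theorem 2.1** (Optimality criterion). *In the convex case, $v^*$ is an ordered 1-median if and only if some vertex at distance zero from $v^*$ is stable.*

*Proof.* Let $u$ be stable, and let $\rho$ lie at distance $\delta$ from $u$ in the direction of a branch $B$. Choose $\pi$ feasible at $u$ with $g_B(\pi)\le0$. The rearrangement inequality gives
$$f(\rho)\ge\sum_v\lambda_{\pi(v)}w_vd(\rho,v)\ge f(u)-\delta g_B(\pi)\ge f(u).$$

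Conversely, let $v^*$ be optimal and start at $u=v^*$. Suppose an edge $uu'$ leads to an unbalanced branch $B$. If the edge had positive length, some ranking $\pi$ would be feasible on an initial segment of it, and $f$ would decrease there at rate $g_B(\pi)>0$. So its length is zero, and we move to $u'$. The feasible rankings do not change, and the branch $V\setminus B$ at $u'$ is balanced by (1). The walk thus never turns back, and it ends at a stable vertex. □

Together with (1), this gives the form used in our reductions.

**Corollary 2.2.** *In the convex case with positive lengths, suppose that a branch $B$ at $v^*$ has $g_B(\pi)\ge0$ for all rankings feasible at $v^*$. Then $v^*$ is an ordered 1-median if and only if one of these rankings has $g_B(\pi)=0$.*

The following lemma extends an observation of Nguyen [16, Proposition 3.4] from unweighted paths to weighted trees.

**Lemma 2.3.** *In the convex case, let a branch $B$ at $u$ be unbalanced initially and balanced after a modification $x$. In polynomial time we can find $\tau\in(0,1]$ such that $\tau x$ makes $u$ stable.*

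*Proof.* The weighted distances from $u$ are affine in $\tau$. Their crossings divide $[0,1]$ into $O(n^2)$ intervals. Inside an interval the feasible rankings do not change, and they remain feasible at both endpoints. So there is a least $\tau$ at which $B$ is balanced, and it is a positive endpoint.

Take a ranking $\pi$ feasible just before $\tau$. It is feasible at $\tau$ and has $g_B(\pi)>0$. By (1), it shows that all other branches are balanced at $\tau$. □

This leads to an auxiliary problem.

**(P)** Given a branch $B$ at $v^*$, find a cheapest modification that makes $B$ balanced.

**Proposition 2.4.** *A $(1+\varepsilon)$-approximation for the convex inverse problem can be computed in polynomial time from $(1+\varepsilon)$-approximations for at most $n$ instances of (P) with the same multipliers.*

*Proof.* Consider each vertex $u$ whose path to $v^*$ can be shortened to length zero, including $u=v^*$. Pay for this shortening and freeze the path. If $u$ is not yet stable, approximate (P) for an unbalanced branch at $u$ and apply Lemma 2.3, which does not increase the cost. Return the cheapest result.

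By Theorem 2.1, every result is a solution. By the same theorem, every solution shortens one of these paths to zero and balances all branches at its end. The guarantee follows. □

**Example 2.5.** Take a star whose three leaves have (weight, length) equal to $(2,5)$, $(1,3)$ and $(2,1)$. Let $v^*$ be the center and $\lambda=(0,0,1,1)$. The first leaf is an unbalanced branch. If only the second edge can be modified, it must be *shortened* to length at most 2. On unweighted paths, edges outside the unbalanced branch are only lengthened [16]. With weights, this monotonicity fails.

## 3. The Inverse Convex Ordered 1-Median Problem on Weighted Trees

We approximate (P) by a dynamic program. Guessing thresholds is common in ordered optimization (see, e.g., [6]), and cost rounding goes back to Ibarra and Kim [13]. The difficulty here is that an arbitrarily small error in a distance can change the ranking and destroy feasibility. We therefore round thresholds and distances in a way that preserves the multiplier of every vertex.

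### 3.1. Labels and thresholds

Root $T$ at $v^*$. Let $D_v$ be the original distance from $v^*$ to $v$, and let $z_v$ be its change. For an edge $e=uv$ with parent $u$, we have $x_e(z)=z_v-z_u$. The total cost $c(z)$ is convex in $z$.

Let $\mu_1<\dots<\mu_s$ be the distinct multipliers, with multiplicities $n_1,\dots,n_s$. Put $\sigma_v=1$ on $B$ and $\sigma_v=-1$ elsewhere. A labelling $\kappa:V\to\{1,\dots,s\}$ is *good* if it uses each label $j$ exactly $n_j$ times and
$$\sum_v\sigma_vw_v\mu_{\kappa(v)}\le0 .$$
Let $R$ exceed every attainable weighted distance, and put
$$\Omega=\{(r_1,\dots,r_{s-1}):0=r_0\le r_1\le\dots\le r_s=R\}.$$
For $r\in\Omega$, let $P(\kappa,r)$ be the polytope given by
$$z_{v^*}=0,\qquad -\bar q_e\le x_e(z)\le\bar p_e,\qquad r_{\kappa(v)-1}\le w_v(D_v+z_v)\le r_{\kappa(v)}. \tag{2}$$

A vector $z$ is feasible for (P) exactly when it lies in $P(\kappa,r)$ for some good $\kappa$ and some $r\in\Omega$. Indeed, a feasible ranking with nonpositive gap supplies labels and thresholds. Conversely, sorting by label and then by weighted distance supplies such a ranking.

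If (P) is feasible, its optimum OPT is thus the value of a linear program of polynomial size. So OPT is zero or lies in $[2^{-S},2^S]$, for a known bound $S$ polynomial in $|I|$. By trying $C=0$ and all $C=2^i$ with $|i|\le S$, we may assume that
$$\mathrm{OPT}\le C\le2\,\mathrm{OPT}.$$
Shrink each interval $[-\bar q_e,\bar p_e]$ to the part on which $c_e\le C$. Optimal solutions survive, and every modification now costs at most $nC$. From here on, (2) refers to these smaller bounds. We fix $\varepsilon\in(0,1]$ and set
$$\eta=1/\lceil 8n/\varepsilon\rceil .$$

Let $\Delta(u,v)$ be the largest value of $z_v-z_u$ allowed by the edge bounds. It is a sum along the path from $u$ to $v$, with a term $\bar p_e$ for each step away from the root and $\bar q_e$ for each step towards it.

Put $V'=\{v^*\}\cup\{v:w_v>0\}$ and $\alpha_{v^*}=\beta_{v^*}=0$. For the other $v\in V'$, put
$$\alpha_v=r_{\kappa(v)-1}/w_v-D_v,\qquad \beta_v=r_{\kappa(v)}/w_v-D_v .$$
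Finally, for $v\in V$, define
$$L_v=\max_{u\in V'}\bigl(\alpha_u-\Delta(v,u)\bigr),\qquad U_v=\min_{u\in V'}\bigl(\beta_u+\Delta(u,v)\bigr). \tag{3}$$

**Lemma 3.1.** *The polytope $P(\kappa,r)$ is nonempty if and only if*

1. *$r_{\kappa(v)-1}\le0$ whenever $v=v^*$ or $w_v=0$, and*
2. *$\alpha_v-\beta_u\le\Delta(u,v)$ for all $u,v\in V'$.*

*In that case it contains $L$ and $U$, and all its points satisfy $L\le z\le U$.*

*Proof.* Necessity and the inequalities $L\le z\le U$ follow directly from (2). Since $\Delta$ satisfies the triangle inequality, both $L_v-L_u$ and $U_v-U_u$ are at most $\Delta(u,v)$. Hence $L$ and $U$ obey the edge bounds. Condition 2 puts $L_v$ and $U_v$ in $[\alpha_v,\beta_v]$ for $v\in V'$. Condition 1 gives the remaining constraints. □

### 3.2. Rounding the thresholds

**Lemma 3.2.** *In time $(n/\varepsilon)^{O(s)}|I|^{O(1)}$ we can compute a set $\mathcal R\subseteq\Omega$ of size $(n/\varepsilon)^{O(s)}$ with the following property. For all $\kappa$, $r\in\Omega$ and $z\in P(\kappa,r)$, there are $r'\in\mathcal R$ and $z'\in P(\kappa,r')$ with $c(z')\le c(z)+\eta nC$.*

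*Proof.* The conditions of Lemma 3.1 are linear inequalities in $r$. Each depends on at most two vertices and their labels, so only $O(n^2s^2)$ inequalities occur over all labellings. Their boundary hyperplanes, together with those of $\Omega$, cut $\Omega$ into a complex with $n^{O(s)}$ closed faces.

List these faces by inserting the hyperplanes one at a time and testing sign patterns by linear programming. This also gives a point $b_F$ of polynomial encoding length in the relative interior of each face $F$.

Consider all chains of faces $F_0\subset\dots\subset F_j$ with $\dim F_i=i$. There are $n^{O(s)}$ of them, because $j<s$ and each face has $O(n^2s^2)$ facets. For each chain, put into $\mathcal R$ every convex combination of $b_{F_0},\dots,b_{F_j}$ whose coefficients are multiples of $\eta/s$. The bounds on size and time follow.

Now let $z\in P(\kappa,r)$, and let $F$ be the smallest face containing $r$. Any of our inequalities that holds at $r$ holds throughout $F$. Thus $P(\kappa,r'')\ne\emptyset$ for all $r''\in F$.

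By barycentric subdivision, $r=\sum_i\theta_ib_{F_i}$ is a convex combination along some chain ending in $F$. Round each $(1-\eta)\theta_i$ up to a multiple of $\eta/s$. The resulting sum is at most 1, and we increase one coefficient to make it exactly 1. This gives a point $r'\in\mathcal R$ of the form
$$r'=(1-\eta)r+\eta r'',\qquad r''\in F.$$
Choose $z''\in P(\kappa,r'')$ and put $z'=(1-\eta)z+\eta z''$. Since (2) is jointly linear in $z$ and $r$, we have $z'\in P(\kappa,r')$. The cost bound follows from convexity and $c(z'')\le nC$. □

### 3.3. Rounding the distances

For fixed $r$, let $A(r)$ be the set of all terms that can occur in the maxima and minima (3), over all labellings. It has $O(n^2s)$ elements. Put $M=16n^3/\eta^2$ and
$$Z(r)=\Bigl\{a+\tfrac{i}{M}(b-a):a,b\in A(r),\ i\in\mathbb Z,\ |i|\le2M\Bigr\}.$$
This set has size polynomial in $n/\varepsilon$ and does not depend on $\kappa$.

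**Lemma 3.3.** *For every $z\in P(\kappa,r)$ there is $\hat z\in P(\kappa,r)$ with all coordinates in $Z(r)$ and $c(\hat z)\le c(z)+2\eta nC$.*

*Proof.* Write $P=P(\kappa,r)$ and $W_v=U_v-L_v$. Call an edge $e=uv$ *narrow* if
$$\bar p_e+\bar q_e<\frac{\max\{W_u,W_v\}}{2n},$$
and *wide* otherwise. Deleting the wide edges splits $T$ into *clusters*. We shall use one grid for each cluster.

*Step 1: ranges within a cluster are comparable.* Since $L,U\in P$, every edge satisfies $|W_u-W_v|\le\bar p_e+\bar q_e$. In each cluster choose an *anchor* $a$ with $W_a$ largest. The numbers $\bar p_e+\bar q_e$ over the edges of the cluster sum to at most $W_a/2$. Consequently
$$W_v\ge W_a/2\quad\text{for every $v$ in the cluster of $a$}. \tag{4}$$

*Step 2: wide edges have large ranges.* Let $J_e$ be the interval of values of $x_e$ on $P$, where $e=uv$ and $u$ is the parent. Two points of $P$ can be combined by using one on each side of $e$, provided the bounds on $e$ hold. Therefore
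$$J_e=[L_v-U_u,\;U_v-L_u]\cap[-\bar q_e,\bar p_e].$$
The first interval has length $W_u+W_v$. Its midpoint is $x_e((L+U)/2)$, which lies in the second interval. Hence $|J_e|\ge\min\{\bar p_e+\bar q_e,(W_u+W_v)/2\}$, and so
$$|J_e|\ge\frac{\max\{W_u,W_v\}}{2n}\quad\text{for wide }e. \tag{5}$$

*Step 3: creating slack.* Let $z^\circ$ be the average of $2n$ points of $P$: the points $L$ and $U$, and a minimizer and a maximizer of each $x_e$. Put $z'=(1-\eta)z+\eta z^\circ$. Then $z'\in P$ and $c(z')\le c(z)+\eta nC$.

Moreover, $z'_v$ is at distance at least $\eta W_v/(2n)$ from both ends of $[L_v,U_v]$. Likewise, $x_e(z')$ is at distance at least $\eta|J_e|/(2n)$ from both ends of $J_e$.

*Step 4: rounding.* Consider a cluster with anchor $a$. If $W_a=0$, it is a single vertex, and we keep $\hat z_a=L_a$. Otherwise put $h=W_a/M$. Round $z'_a$ down to a point of $L_a+h\mathbb Z$. For each edge of the cluster, round $x_e(z')$ towards zero to a multiple of $h$. These values determine $\hat z$ on the cluster.

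We have $\hat z_a\in[L_a,U_a]$ and $|\hat z_v-\hat z_a|\le W_a/2$, so $\hat z_v\in Z(r)$. By (4),
$$|\hat z_v-z'_v|\le nh\le\frac{\eta^2W_v}{8n^2}. \tag{6}$$
This is within the slack of Step 3. Hence $L\le\hat z\le U$, and all vertex constraints in (2) hold.

On a narrow edge, rounding towards zero respects the bounds and does not increase the cost. On a wide edge, (5) and (6) give
$$|x_e(\hat z)-x_e(z')|\le\eta\cdot\frac{\eta|J_e|}{2n}.$$
By Step 3, $x_e(\hat z)=(1-\theta)x_e(z')+\theta y$ for an endpoint $y$ of $J_e$ and some $\theta\in[0,\eta]$. The bounds on $e$ therefore hold. Since $c_e$ is convex and $c_e(y)\le C$, the cost of $e$ rises by at most $\eta C$. Summing over the edges completes the proof. □

### 3.4. The algorithm

Define rounded costs $\hat c_e(t)=\lceil c_e(t)/(\eta C)\rceil\le1/\eta$, with $\hat c_e=0$ if $C=0$. Fix $r\in\mathcal R$, and let $T_v$ be the subtree rooted at $v$.

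For $y\in Z(r)$, $\mathbf m\in\{0,\dots,n\}^s$ and $b\in\{0,\dots,n/\eta\}$, let $\Phi_v(y,\mathbf m,b)$ be the minimum of $\sum_{u\in T_v}\sigma_uw_u\mu_{\kappa(u)}$. The minimum runs over labels $\kappa(u)$ and values $z_u\in Z(r)$ on $T_v$ such that:

- the edge and threshold constraints of (2) hold in $T_v$, and $z_v=y$;
- the label counts are $\mathbf m$;
- the rounded edge costs in $T_v$ sum to $b$.

To compute the table, start with $v$ alone. For each $j$ with $r_{j-1}\le w_v(D_v+y)\le r_j$, set $\Phi_v(y,\mathbf e_j,0)=\sigma_vw_v\mu_j$, where $\mathbf e_j$ is the $j$th unit vector. All other entries are $+\infty$. Then attach the children $u$ one at a time, using
$$\Phi_v^{\rm new}(y,\mathbf m,b)=\min\bigl\{\Phi_v^{\rm old}(y,\mathbf m',b')+\Phi_u\bigl(y',\mathbf m-\mathbf m',b-b'-\hat c_{vu}(y'-y)\bigr)\bigr\}.$$
Here $\mathbf m'$ and $b'$ range over all valid indices, and $y'$ ranges over the elements of $Z(r)$ with $-\bar q_{vu}\le y'-y\le\bar p_{vu}$.

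**Algorithm 1.** Approximation of (P).

> **Input:** An instance of (P) and $\varepsilon\in(0,1]$.
>
> 1. For each candidate $C$, shrink the original bounds and compute $\mathcal R$.
> 2. For each such $C$ and each $r\in\mathcal R$, compute the tables $\Phi_v$.
> 3. In each case find the least $b$ with $\Phi_{v^*}(0,(n_1,\dots,n_s),b)\le0$. If it exists, record a corresponding vector $z$.
>
> **Output:** The cheapest recorded vector, or "infeasible" if there is none.

Every recorded vector satisfies (2) with a good labelling, so it is feasible for (P). Conversely, suppose that (P) is feasible and take the correct $C$. Apply Lemmas 3.2 and 3.3 to an optimal solution. The result is considered by the dynamic program and costs at most $\mathrm{OPT}+3\eta nC$. Rounding the costs loses at most another $\eta nC$. The output therefore costs at most
$$\mathrm{OPT}+4\eta nC\le(1+\varepsilon)\mathrm{OPT}.$$
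For each $C$, the tables take $(n/\varepsilon)^{O(s)}$ operations on numbers of polynomial length. With Proposition 2.4, we obtain the main algorithmic result.

**Theorem 3.4.** *Consider the inverse ordered 1-median problem on a weighted tree, with nondecreasing multipliers taking $s$ distinct values. In time $(n/\varepsilon)^{O(s)}|I|^{O(1)}$ one can decide feasibility and, for a feasible instance, find a solution of cost at most $1+\varepsilon$ times the optimum.*

**Corollary 3.5.** *The inverse $k$-centrum problem on weighted trees, where $\lambda=(0,\dots,0,1,\dots,1)$ and the number $k$ of ones is part of the input, has an FPTAS.*

## 4. The Inverse Ordered 1-Median Problem on Star Graphs

The *$t$-fold replication* of $\lambda$ replaces each entry by $t$ consecutive copies. It describes the same objective for a population $t$ times as large. Call a family $\Lambda$ of nonnegative rational multiplier vectors *admissible* if it is recursively enumerable and closed under replication. The $k$-centrum vectors, for example, form an admissible family.

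For FPT, W[1] and the Exponential Time Hypothesis (ETH), see [7]. Our reductions use three problems in which all numbers are written in unary.

- **(LC)** A digraph without loops or isolated nodes has $h$ arcs, each with a list $A_a\subseteq\{0,\dots,N\}$. Is there a circulation $x$ with $x_a\in A_a$ for every arc $a$?
- **(LD)** Lists $A_{ij}$ of integers are given for $h$ pairs $0\le i<j\le m$, including all pairs $(0,j)$. Are there integers $x_0=0,x_1,\dots,x_m$ with $x_j-x_i\in A_{ij}$ for all these pairs?
- **(MC)** A nonnegative integer matrix $(a_{ti})$ has $h$ rows and $m$ columns, and row $t$ has a nonnegative integer demand $b_t$. Find a smallest *cover*, that is, a set $Y$ of columns with $\sum_{i\in Y}a_{ti}\ge b_t$ for all $t$.

**Lemma 4.1.** *These problems are NP-hard, and W[1]-hard with parameter $h$. Under ETH, (LC) has no algorithm with running time $F(h)|I|^{o(h/\log h)}$ for a computable $F$.*

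The proof uses standard encodings and is deferred to the Appendix. Throughout this section, $v^*$ is the center of the star.

### 4.1. Convex case with many distinct multipliers

**Theorem 4.2.** *Consider feasibility of the inverse convex ordered 1-median problem on weighted stars.*

1. *It is NP-hard, even if all data are quotients of polynomially bounded integers.*
2. *Under ETH, it cannot be decided in time $F(s)|I|^{o(s/\log s)}$ for any computable $F$.*
3. *Let $\Lambda$ be an admissible family of nondecreasing vectors with an unbounded number of distinct entries. Unless FPT = W[1], feasibility for $\lambda\in\Lambda$ cannot be decided in polynomial time.*

*Proof.* Take an instance of (LC) and put $M=2hN$. Start with any nondecreasing vector having $s\ge4h$ distinct values $\mu_1<\dots<\mu_s$, and replicate it $M+2$ times. Write $n_j\ge M+2$ for the multiplicities, $K_j=n_1+\dots+n_j$, and $n=K_s$. *Class $j$* of a ranking consists of the vertices with ranks $K_{j-1}+1,\dots,K_j$.

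*Encoding the circulation.* Assign two consecutive classes $a'$ and $a''=a'+1$ to each arc $a$. Assign one class, also denoted $u$, to each node $u$. All these classes are distinct.

The star has $M$ *movable* leaves. For each arc $a=(u,v)$, there are $N$ of type $\{a',u\}$ and $N$ of type $\{a'',v\}$. Let $m_j$ be the number of movable leaves in class $j$, and consider two conditions.

- **(A)** Every movable leaf lies in one of the two classes of its type.
- **(B)** For each arc, $m_{a'}\in A_a$ and $m_{a'}+m_{a''}=N$. For each node, $m_u=N\,\mathrm{outdeg}(u)$. For each unassigned class, $m_j=0$.

Under (A) and the arc conditions, writing $x_a=m_{a'}$, we have
$$m_u=\sum_{a\text{ leaving }u}(N-x_a)+\sum_{a\text{ entering }u}x_a .$$
The node conditions thus express flow conservation. So the movable leaves can be distributed according to (A) and (B) exactly when (LC) has a solution.

Put $y_t=m_1+\dots+m_t$. Condition (B) is equivalent to conditions $y_t\in Y_t$ for $1\le t<s$, where $Y_t$ is a translate of $A_a$ if $t=a'$, and a singleton otherwise. Let $\chi_t(y)$ be 0 for $y\in Y_t$ and 1 elsewhere.

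*The star.* The other vertices $v_1=v^*,v_2,\dots,v_{n-M}=X$ are fixed, and $v_i$ has weighted distance $i-1$ from $v^*$. Put $\rho_j=K_{j-1}+\frac12$. A movable leaf of type $\{i,j\}$, $i<j$, has initial weighted distance $\rho_i$, which may be increased up to $\rho_j$. Lengths and bounds are obtained by dividing by the weights defined below.

Exactly $K_{j-1}+1$ fixed vertices lie below $\rho_j$. Hence a leaf at $\rho_j$ belongs to class $j$ in every feasible ranking. Similarly, a leaf of type $\{i,j\}$ always lies in one of the classes $i,\dots,j$, and $X$ always has rank $n$.

Put $\Theta=2\mu_s+2$ and $\theta_t=\Theta-\mu_t-\mu_{t+1}$. The weights are as follows.

- A leaf of type $\{i,j\}$ has weight $\Theta-\mu_i-\mu_j$.
- For $1\le t<s$ and $1\le y\le M$, the vertex $v_{K_t-y+1}$ has weight $\theta_t+\chi_t(y-1)-\chi_t(y)$.
- Every other vertex except $X$ has weight 1.

The index ranges in the second item are disjoint and exclude $v^*$ and $X$. All these weights are positive.

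*The gap.* Fix a modification and a ranking $\pi$ feasible at $v^*$. Let $\kappa(v)$ be the class of $v$, and put $S=\sum_{v\ne X}w_v\mu_{\kappa(v)}$. Below, "const" denotes computable quantities independent of the modification and of $\pi$.

For $t<s$, the fixed vertices in the first $t$ classes are $v_1,\dots,v_{K_t-y_t}$. Their total weight telescopes to $\mathrm{const}-\theta_ty_t+\chi_t(y_t)$. Summation by parts gives
$$S=\mathrm{const}+\sum_{v\text{ movable}}w_v\mu_{\kappa(v)}+\sum_{t<s}(\mu_{t+1}-\mu_t)\bigl(\theta_ty_t-\chi_t(y_t)\bigr).$$
For $\psi(\mu)=\Theta\mu-\mu^2$ we have $(\mu_{t+1}-\mu_t)\theta_t=\psi(\mu_{t+1})-\psi(\mu_t)$. Therefore
$$\sum_{t<s}(\mu_{t+1}-\mu_t)\theta_ty_t=\sum_{v\text{ movable}}\bigl(\psi(\mu_s)-\psi(\mu_{\kappa(v)})\bigr).$$
Let $\{i_v,j_v\}$ be the type of $v$. Substituting its weight, we obtain, for a computable constant $S^*$,
$$S=S^*-\sum_{v\text{ movable}}(\mu_{\kappa(v)}-\mu_{i_v})(\mu_{j_v}-\mu_{\kappa(v)})-\sum_{t<s}(\mu_{t+1}-\mu_t)\chi_t(y_t).$$
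Every subtracted term is nonnegative. Thus $0<S\le S^*$, and $S=S^*$ exactly when (A) and (B) hold.

Give $X$ the weight $S^*/\mu_s$. Then $g_{\{X\}}(\pi)=S^*-S\ge0$. By Corollary 2.2, $v^*$ is optimal exactly when some feasible ranking satisfies (A) and (B). Every distribution satisfying (A) is realized by placing the leaves at the corresponding points $\rho_j$. Hence the inverse problem is feasible exactly when (LC) has a solution.

Starting from the vector $(1,2,\dots,4h)$ proves parts 1 and 2. For part 3, enumerate $\Lambda$ until a vector with at least $4h$ distinct entries appears. The time for this depends only on $h$, so we obtain a parameterized reduction. □

### 4.2. Nonconvex case

Nguyen [16] treats arbitrary multipliers on unweighted stars. With weights, one descent in the multipliers makes feasibility hard.

**Theorem 4.3.** *Fix a nonnegative rational vector that is not nondecreasing. Feasibility on weighted stars is NP-hard when the multipliers are restricted to replications of this vector.*

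*Proof.* The vector has consecutive entries $\alpha>\beta$. Scaling does not change the ordered medians, so assume $\alpha-\beta=1$. Then $\alpha\ge1$.

We reduce from Partition [11]. After padding with zeros, we are given nonnegative integers $a_1,\dots,a_{2m}$ with sum $A=2b>0$, and we ask whether some $m$ of them sum to $b$. Put $\ell_1=2A$ and $\ell_2=8\alpha A$. For a large number $r$, the *core* of the star consists of:

- the center $v^*$, of weight $w_0$;
- two leaves $X_1,X_2$, with lengths $\ell_1,\ell_2$ and weights $w_1,w_2$;
- $2m$ *items* of weight 2, at weighted distances $r+u_i$;
- a set $P$ of $m$ leaves of weight 3, at weighted distance $r-A$;
- a set $Q$ of $2m-1$ leaves of weight 1, at weighted distance $r+3A$.

Initially $u_i=0$. Only the item edges can change, with $-a_i\le u_i\le a_i$. The weights $w_0,w_1,w_2\ge1$ are chosen below.

Replicate the vector $5m+2$ times and put $k=2m+2$. Add leaves of weight 0 to fill the lowest ranks, and very long leaves of weight 1 to fill the highest ranks. Choose their numbers so that the core receives $k$ multipliers $\alpha$ followed by $3m$ multipliers $\beta$. Make the long leaves long enough that this holds at every point of the edges $v^*X_1$ and $v^*X_2$.

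*Only $X_1$ and $X_2$ compete with $v^*$.* Let $\lambda'$ be the multiplier vector with the ranks of the zero-weight leaves removed. Each value in $\lambda'$ occurs at least four times. Move a distance $\delta$ from $v^*$ along an edge other than $v^*X_1$ and $v^*X_2$. The weighted distance of that edge's leaf falls by at most $3\delta$. That of every other vertex of positive weight rises by at least $\delta$. So $f$ changes by at least $\delta(\sum_i\lambda'_i-4\max_i\lambda'_i)\ge0$.

On the two remaining edges,
$$f=\beta\cdot(\text{sum of the core's weighted distances})+(\text{sum of the $k$ smallest of them})+\gamma\delta+\mathrm{const},$$
where $\gamma$ is the sum of the multipliers of the long leaves. This is concave along each edge. Hence $v^*$ is optimal if and only if $f(X_1)\ge f(v^*)$ and $f(X_2)\ge f(v^*)$.

*The two comparisons.* At distance $\delta$ along either edge, subtract $r+2\delta$ from all weighted distances. The items, $P$ and $Q$ then have values $u_i$, $\delta-A$ and $3A-\delta$, respectively. We will ensure that at each of $v^*,X_1,X_2$, the vertices $v^*$ and $X_1$ rank below these three groups. We will also ensure that $X_2$ ranks above them at $v^*$ and at $X_1$. The $k$ lowest core vertices can then be taken as follows.

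| Location | The $k$ lowest core vertices |
|---|---|
| $v^*$ | $v^*$, $X_1$, the set $P$, the $m$ lowest items |
| $X_1$ | $v^*$, $X_1$, all items |
| $X_2$ | $v^*$, $X_1$, $X_2$, the set $Q$ |

Let $u^+$ and $u^-$ be the sums of the $m$ largest and the $m$ smallest $u_i$. The three groups have total weight $9m-1$, so put $\omega=\beta(9m-1)+\gamma$. The table gives
$$f(X_1)-f(v^*)=\ell_1(\alpha w_0-\alpha w_1+\beta w_2)+e_1+u^+,$$
$$f(X_2)-f(v^*)=\ell_2(\alpha w_0+\alpha w_1-\beta w_2)-r+e_2-u^-,$$
where
$$e_1=\ell_1(\omega+4m)+mA,\qquad e_2=\ell_2\omega+(2m-1)(3A+\ell_2)+mA .$$
Set $w_2=(1+\frac1{4\alpha})r/\ell_2$, and determine $w_0,w_1$ from
$$\ell_1(\alpha w_0-\alpha w_1+\beta w_2)=-b-e_1,\qquad \ell_2(\alpha w_0+\alpha w_1-\beta w_2)=r-b-e_2 .$$

We now check the promised order. Up to terms independent of $r$, we have $w_0\ell_2=r/(2\alpha)$ and $w_1\ell_2=\xi r$, where
$$0<\xi=\frac{\beta(1+\frac1{4\alpha})+\frac12}{\alpha}<1-\frac1{4\alpha}.$$
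Since $\ell_1=\ell_2/(4\alpha)$, both $w_0\ell_2$ and $w_1(\ell_1+\ell_2)$ have slopes in $(0,1)$ as functions of $r$. The weighted distances of the three groups have slope 1, and $w_2\ell_2$ has slope greater than 1. The promised order, the positivity of the lengths and $w_0,w_1,w_2\ge1$ thus follow from finitely many linear lower bounds on $r$. A suitable $r$ is computable in polynomial time.

With these choices, $v^*$ is optimal exactly when $u^+\ge b$ and $u^-\le-b$. If this holds, the numbers $a_i$ of the $m$ highest items sum to at least $b$, and so do the others. Both sums then equal $b$. Conversely, given a partition, take $u_i=a_i$ on one part and $u_i=-a_i$ on the other. □

Since FPT $\ne$ W[1] implies P $\ne$ NP, Theorems 3.4, 4.2 and 4.3 give the classification.

**Theorem 4.4** (Dichotomy). *Assume FPT $\ne$ W[1], and let $\Lambda$ be a recursively enumerable family of multiplier vectors closed under replication. For the inverse ordered 1-median problem with $\lambda\in\Lambda$, the following are equivalent.*

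1. *There is an FPTAS on all weighted trees.*
2. *Some polynomial algorithm finds a solution, of any cost, for every feasible instance on a weighted star.*
3. *All vectors in $\Lambda$ are nondecreasing, and their numbers of distinct entries are bounded.*

## 5. The Inverse Convex Ordered 1-Median Problem on Caterpillars

A caterpillar is a path, called the *spine*, with leaves attached to it.

### 5.1. Weighted case with sampled multipliers

The vectors $(1,2,\dots,n)$ do not form a family closed under replication. The next result covers such objectives.

**Theorem 5.1.** *Let $\varphi:(0,1]\cap\mathbb Q\to\mathbb Q_{\ge0}$ be nondecreasing and computable in polynomial time, and let $\lambda_i=\varphi(i/n)$. If $\varphi$ has finite range, the inverse problem has an FPTAS on weighted trees. Otherwise, feasibility on weighted caterpillars cannot be decided in polynomial time unless FPT = W[1]. For $\lambda=(1,2,\dots,n)$, feasibility on weighted caterpillars is NP-hard.*

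*Proof.* The first claim follows from Theorem 3.4. For the others, take an instance of (LD). Choose a positive integer $N$ exceeding four times the absolute value of every list entry, and put $G=4N+m+2$.

Find rationals $\xi_1<\dots<\xi_{2h+1}$ with strictly increasing $\varphi$-values, and let $n$ be $G$ times a common denominator. The search depends only on $h$, and for $\varphi(\xi)=\xi$ we can use $\xi_i=i/(2h+1)$. For $1\le t\le h$, choose $k_t\in[n\xi_{2t-1},n\xi_{2t})$ with $\lambda_{k_t}<\lambda_{k_t+1}$. These positions are at least $G$ apart from each other and from $0$ and $n$.

The spine is $v^*=u_0,u_1,\dots,u_m$, with unit weights. Its edges have length $2N+1$ and can change by at most $2N$ in either direction. All other edges are fixed. The change $z_i$ in the distance to $u_i$ satisfies $|z_i|\le2Nm$.

Put $R=20Nm$. For the $t$th pair $(i,j)$, build a *window* of $4N$ leaves:

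- $2N$ *probes* at $u_j$, of weight 1 and initial distance $tR$ from $v^*$;
- *marks* $p=1,\dots,2N$ at $u_i$, of weight $1+\delta_p$ and initial weighted distance $tR+p-N-\frac12$.

Here
$$\delta_p=\delta\,\frac{\chi(p)-\chi(p-1)}{\lambda_{k_t+p}-\lambda_{k_t+p-2N}},$$
where $\chi(y)=0$ if $y-N\in4A_{ij}$, and $\chi(y)=1$ otherwise. The denominators are positive. Choose $\delta>0$ so that all $|\delta_p|\le1/(8Nm)$. Each mark then moves by $z_i$ up to an error of $1/4$, so the marks keep their order.

Window $t$ stays within $4Nm$ of $tR$, and the spine stays within $5Nm$ of $v^*$. Attach leaves of weight 1 to $v^*$, at distances $(t-\frac12)R$ for $1\le t\le h+1$. Choose their numbers so that window $t$ always occupies the ranks $k_t-2N+1,\dots,k_t+2N$ and there are $n-1$ vertices. Finally, attach a leaf $X$ to $v^*$ at weighted distance $(h+1)R$. It always has rank $n$.

Consider $S=\sum_{v\ne X}\lambda_{\pi(v)}w_v$. Up to a constant, it is the sum over all marks of $\delta_p$ times the multiplier of the mark. Mark $p$ has rank $k_t+p$ if it follows all probes of its window, and rank $k_t+p-2N$ if it precedes them.

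If the probes lie together after exactly $y$ marks, telescoping shows that the window contributes $\mathrm{const}-\delta\chi(y)$. If a tie places mark $y$ among the probes, $\chi(y)$ is replaced by a convex combination of $\chi(y-1)$ and $\chi(y)$. Note that $\chi(0)=\chi(2N)=1$.

Thus $0<S\le S^*$ for a computable constant $S^*$. Equality holds if every $z_j-z_i$ belongs to $4A_{ij}$, and only if every $z_j-z_i$ is within $3/4$ of $4A_{ij}$. Set $w_X=S^*/\lambda_n$. By Corollary 2.2, the instance is feasible exactly when equality can be attained.

A solution of (LD) attains equality with $z_i=4x_i$. Conversely, given equality, choose $x_j\in A_{0j}$ with $|z_j-4x_j|\le3/4$. For each pair there is then some $a\in A_{ij}$ with $4|x_j-x_i-a|\le9/4$. This forces $x_j-x_i=a$. □

### 5.2. Unweighted case

Nguyen [16] suggested extending his methods for unweighted paths and stars to caterpillars. For general costs, the next theorem limits such an extension.

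**Theorem 5.2.** *Consider the inverse convex ordered 1-median problem on unweighted caterpillars with general costs.*

1. *Unless P = NP, it has no polynomial constant-factor approximation.*
2. *Assume FPT $\ne$ W[1]. For an admissible family of nondecreasing vectors, it has an FPTAS if and only if the number of distinct entries is bounded.*

*Proof.* The positive assertion follows from Theorem 3.4. For the others, take an instance of (MC) and a nondecreasing vector with $s>h$ distinct values. Add zero rows with zero demands until there are $s-1$ rows. Put $a_t=\sum_ia_{ti}$ and $b_0=b_s=a_s=0$. Replicate the vector $2\bigl(m+2+\sum_t(a_t+b_t)\bigr)$ times, and let $n_j$ be the resulting multiplicities.

Put $\Gamma=2m+1$ and $R=8\Gamma^m$. The spine is $X,v^*=u_0,u_1,\dots,u_m$, with unit lengths. The edge $u_{i-1}u_i$ may be lengthened by at most $\Gamma^i$, at cost $\Gamma^{-i}$ per unit. Nothing else can change. The vertex $X$ and its leaves are *red* and form the branch $B$. All other vertices are *blue*.

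For row $t$, create a window consisting of $b_t$ red leaves at distance $tR$ from $v^*$ and, for each $i$, $a_{ti}$ leaves at $u_i$ with initial distance $tR-\Gamma^i$. For $1\le j\le s$, add
$$n_j/2-b_j\ \text{ leaves at }X\qquad\text{and}\qquad n_j/2-b_{j-1}-a_j+b_j\ \text{ leaves at }v^*,$$
all at distance $(j-\frac12)R$. For $j=1$, reduce these two numbers by $1$ and $m+1$ to account for the spine.

Window $t$ stays within $\Gamma^m$ of $tR$, and the spine stays below $R/2$. So class $j$ consists of the $b_{j-1}$ highest vertices of window $j-1$, the leaves at $(j-\frac12)R$, and the $a_j$ lowest vertices of window $j$. Class 1 also contains the spine.

Let $y_t$ count the red vertices among the $b_t$ highest in window $t$, with $y_0=y_s=0$. Class $j$ has $n_j/2+y_{j-1}-y_j$ red vertices. Hence
$$g_B(\pi)=2\sum_{t<s}(\mu_{t+1}-\mu_t)y_t\ge0 .$$
By Corollary 2.2, $v^*$ is optimal exactly when each window $t$ has at least $b_t$ blue leaves at distance $tR$ or more.

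A cover $Y$ therefore gives a solution of cost $|Y|$: lengthen its edges fully. Conversely, let a solution lengthen the spine edges by $x_1,\dots,x_m$. Then $Y=\{i:x_1+\dots+x_i\ge\Gamma^i\}$ is a cover. For $i\in Y$,
$$x_i\ge\Gamma^i-\sum_{j<i}\Gamma^j\ge\Gamma^i\Bigl(1-\frac1{2m}\Bigr).$$
So a solution of cost $c$ yields a cover of size at most $c+\frac12$.

Problem (MC) contains Set Cover, which has no polynomial constant-factor approximation unless P = NP [8]. Starting from the vector $(1,\dots,h+1)$ proves part 1. An FPTAS with $\varepsilon=1/(4m)$ would solve (MC) exactly. Choosing the vector by enumeration, as in Theorem 4.2, proves part 2. □

## 6. Conclusions and Outlook

For admissible families of multipliers, and assuming FPT $\ne$ W[1], the inverse ordered 1-median problem on weighted trees either has an FPTAS or has no polynomial-time approximation at all. The first case occurs exactly for nondecreasing multipliers with boundedly many values, and the second already occurs on stars. Under ETH, the exponent of the scheme is optimal up to a factor $O(\log s)$.

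The following questions remain.

- What is the best approximation ratio for unrestricted nondecreasing multipliers on unweighted trees?
- Theorem 5.2 uses nonuniform costs. Is there an approximation scheme on unweighted caterpillars with uniform costs?
- Does Theorem 4.4 remain true with weighted paths in place of weighted stars?

## Appendix

*Proof of Lemma 4.1.* We encode vertices by numbers with distinct pairwise sums. This is a standard device, used for routing in [9] and for multidimensional subset sums in [10].

In Partitioned Subgraph Isomorphism, we are given a graph $H$ with $k$ edges and no isolated vertices. We are also given a graph $G$ on $\{1,\dots,q\}$ whose vertices are partitioned into sets $V_i$, $i\in V(H)$. We must choose one vertex from each $V_i$ so that the choices for $i$ and $j$ are adjacent whenever $ij\in E(H)$.

This problem contains Multicolored Clique, so it is NP-hard and W[1]-hard in $k$ [7]. Marx [15] proved that, under ETH, it has no algorithm with running time $F(k)q^{o(k/\log k)}$ for a computable $F$.

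Put $\zeta(x)=x+(2kq+1)x^2$ for $1\le x\le q$. A sum of at most $2k$ values of $\zeta$ determines both the sum of the arguments and the sum of their squares. This has two consequences.

- If $\zeta(x)+\zeta(y)=\zeta(x')+\zeta(y')$, then $\{x,y\}=\{x',y'\}$.
- If $\zeta(x_1)+\dots+\zeta(x_t)=t\zeta(x)$ with $t\le k$, then $\sum_i(x_i-x)^2=0$, so all $x_i$ equal $x$.

**(LC).** Create a node $o$ and a node for each vertex and each edge of $H$. Use the following arcs:

- $o\to i$, with list $\{\deg_H(i)\,\zeta(x):x\in V_i\}$;
- $i\to e$ for each edge $e$ of $H$ at $i$, with list $\zeta(V_i)$;
- $e\to o$ for each edge $e=ij$ of $H$, with list $\{\zeta(x)+\zeta(y):x\in V_i,\ y\in V_j,\ xy\in E(G)\}$.

By the second consequence, conservation at $i$ says that all arcs at $i$ encode the same vertex. By the first, conservation at $e$ says that the two chosen vertices are adjacent. Conservation at $o$ then holds automatically. There are at most $5k$ arcs, and all numbers are polynomially bounded.

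**(LD).** Number the vertices of $H$ from $1$ to $m$ and put $A_{0j}=\zeta(V_j)$. For each edge $ij$ of $H$ with $i<j$, put
$$A_{ij}=\{\zeta(y)-\zeta(x):x\in V_i,\ y\in V_j,\ xy\in E(G)\}.$$
Since $V_i$ and $V_j$ are disjoint, the first consequence shows that a difference determines the pair $(x,y)\in V_i\times V_j$. The instances are therefore equivalent, and there are at most $3k$ lists.

**(MC).** Start from an instance of (LC) with $h$ arcs. Create a column for each pair $(a,x_a)$ with $x_a\in A_a$. One row per arc demands a column of that arc. Two rows per node $u$ express
$$\sum_{a\text{ entering }u}x_a+\sum_{a\text{ leaving }u}(N-x_a)\ge N\,\mathrm{outdeg}(u),$$
$$\sum_{a\text{ entering }u}(N-x_a)+\sum_{a\text{ leaving }u}x_a\ge N\,\mathrm{indeg}(u).$$
A cover with at most $h$ columns selects exactly one value per arc. The two inequalities then say that inflow equals outflow at $u$. Such covers thus correspond exactly to the required circulations, and there are at most $5h$ rows. □
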